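# The bias that escapes goodness-of-fit tests of the logistic propensity score: location models with a normal instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

Under nonignorable missingness, a goodness-of-fit test sees the propensity score only through the marginal response probability. We study how large a bias in the fitted outcome mean can escape the best test of the logistic model. We assume one standard normal instrument, a known location model for the respondents' outcomes with error moment generating function $M$, and nonresponse odds between $1/2$ and $3/2$ times logistic odds. For normal errors, the escaping bias is $O(n^{-1/2})$. For every other sub-Gaussian error density, it is at least $\exp(-C\sqrt{\log n})$. Under regularity conditions that cover Laplace and logistic errors, it equals $\exp\{-(d+o(1))\sqrt{v\log n}\}$. Here $v$ is explicit and $d>0$ is the horizontal distance from the nonignorability parameter to the complex zeros and poles of $M$. These two lower bounds hold for all intercepts outside a countable set. For infinitely divisible errors whose tilted density has bounded variation, a polynomial rate is possible exactly when the Lévy measure has sub-Gaussian tails. One minimum-distance test attains all the upper bounds.

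## 1. Introduction

Consider an outcome $Y$ that is recorded when $R=1$ and missing when $R=0$, together with a covariate $X$ that is always recorded. When $X$ is an instrumental variable, the logistic propensity score model is

$$
\Pr(R=1\mid X=x,Y=y)=\frac1{1+\exp(\alpha+\gamma y)}. \tag{1}
$$

The model is usually fitted in order to estimate a quantity such as $E(Y)$, and it is tested because misspecification biases that estimate. This paper measures how much protection against that bias a test can give.

Wang et al. (2014) studied identification of such models through an instrument, and Liu et al. (2022) developed likelihood inference with a parametric model for the respondents' outcomes. Under both assumptions, Cheng et al. (2026) reduced goodness-of-fit testing to a hypothesis about $\Pr(R=1\mid X)$. Their bootstrap test has asymptotically correct size and is consistent whenever a scalar discrepancy $\Delta$ is nonzero. Their analysis does not say how accurate the fitted mean must be once the marginal model fits.

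The closest results on this question concern estimation without a propensity model. Building on Severini and Tripathi (2012), Li et al. (2023) showed that root-$n$ estimation of the mean requires a certain integral equation to be solvable. Graham and Rotnitzky (2026) studied local inference assuming that solvability, and Bücker (2026) considered instruments of vanishing strength. Breunig and Johannes (2016) gave minimax rates for linear functionals in instrumental regression in terms of assumed decay sequences for the operator and the functional. To our knowledge, no earlier result determines which regression error laws permit a polynomial rate at a fixed normal instrument, or finds the rate for the other laws.

We make three contributions, for a known location model and bounded multiplicative departures from the odds in (1). First, we show that the normal law is the only sub-Gaussian error law for which any test controls the bias at a polynomial rate. Second, for a regular class of nonnormal errors, we find the optimal rate with the exact constant in its exponent. Both results exclude at most countably many values of $\alpha$. Third, we characterize the infinitely divisible laws, subject to a bounded variation condition, that permit a polynomial rate. Our setting satisfies the two assumptions of Cheng et al. (2026), so the lower bounds apply to every possible refinement of their test.

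Several ingredients come from earlier work. Complex zeros of $M$ are used in the theory of complete location families to produce unbounded functions with zero expectation (Mattner, 1993). The multiplier $M'/M$ underlies Tweedie's formula (Efron, 2011) and its extensions (Raphan and Simoncelli, 2011; Torres, 2026). We use a modulus of continuity as in Donoho and Liu (1991), and analyse it by duality and complex analysis in the spirit of Polyanskiy and Wu (2019). Batenkov et al. (2019) studied an extrapolation problem related to our Lemma 4.

Section 2 formulates the problem, constructs the test and states the results. Section 3 evaluates the rate for familiar error laws, and Section 4 discusses limitations. The Appendix contains the proofs.

## 2. Main results

### 2.1 Problem setup and bias of the fitted mean

The data are $n$ independent copies of $(YR,R,X)$. We make two assumptions throughout.

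**Assumption 1.** $X$ is standard normal, with density $\phi$ and distribution function $\Phi$. Moreover, $\Pr(R=1\mid X,Y=y)=1/\{1+w(y)\}$ for a positive function $w$, the nonresponse odds.

**Assumption 2.** Given $X=x$ and $R=1$, the outcome has density $f(y-x)$. The density $f$ is known and has mean zero, and $M(s)=\int e^{su}f(u)\,du$ is finite near $s=0$.

A change of units for $Y$ puts any known linear regression with nonzero slope in this form. Treating $f$ as known only strengthens the lower bounds. Write

$$
O_w(x)=\int w(x+u)f(u)\,du,\qquad N_w(x)=\int u\,w(x+u)f(u)\,du,\qquad p_w=\frac1{1+O_w}.
$$

The joint density of $(X,Y,R)$ is $\phi(x)p_w(x)f(y-x)w(y)^{1-r}$. Hence $p_w$ is the marginal propensity score, and the population mean of $Y$ is

$$
\mu(w)=E\{p_w(X)N_w(X)\}. \tag{2}
$$

Let $\mathcal I$ be the interior of $\{s\in\mathbb R:M(s)<\infty\}$, and let $\Theta\subset\mathbb R\times\mathcal I$ be compact. For $\theta=(\alpha,\gamma)$, put $w_\theta(y)=e^{\alpha+\gamma y}$ and abbreviate the subscript $w_\theta$ to $\theta$. The null hypothesis is

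$$
H_0:\ w\in\{w_\theta:\theta\in\Theta\}.
$$

Since $O_\theta(x)=M(\gamma)e^{\alpha+\gamma x}$, maximum likelihood under (1) amounts to logistic regression of $R$ on $X$. The pseudo-true value $\theta^*=(\alpha^*,\gamma^*)\in\mathbb R\times\mathcal I$ solves

$$
E\big[\{p_w(X)-p_{\theta^*}(X)\}(1,X)\big]=0, \tag{3}
$$

and the asymptotic error of the fitted mean is

$$
B(w)=\mu(w)-\mu(w_{\theta^*}).
$$

We set $|B(w)|=\infty$ if (3) has no solution.

Fix $\theta\in\Theta$ and a level $a\in(0,1/2)$. We consider the alternatives

$$
\mathcal W_\theta=\{w_\theta(1+h):\ \|h\|_\infty\le 1/2\}.
$$

The *escaping bias* of a test is the supremum of $|B(w)|$ over those $w\in\mathcal W_\theta$ at which its power is less than $1-a$. Let $\rho_n$ be the infimum of the escaping bias over all tests of $H_0$ with size at most $a$.

### 2.2 Proposed test

Let $I_x(t)=1(0\le x<t)-1(t\le x<0)$. Regard $J(t)=(1,\ x\mapsto I_x(t))$ as an element of the Hilbert space with norm

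$$
\|(b,g)\|^2=b^2+\int g(x)^2\,\frac{e^{-|x|}}{2\Phi(-|x|)}\,dx .
$$

The weight emphasizes extreme values of the instrument, yet $E\|J(X)\|^2=2$. We reject $H_0$ when

$$
\inf_{\theta'\in\Theta}\Big\|\frac1n\sum_{i=1}^nR_iJ(X_i)-E\{p_{\theta'}(X)J(X)\}\Big\|>\sqrt{\frac2{an}} . \tag{4}
$$

Put $\|g\|_*=\|E\{g(X)J(X)\}\|$. By Markov's inequality, the average in (4) lies within $\sqrt{2/(an)}$ of its expectation with probability at least $1-a$. The test therefore has size at most $a$ for every $n$, and it has power at least $1-a$ whenever

$$
\inf_{\theta'\in\Theta}\|p_w-p_{\theta'}\|_*>2\sqrt{2/(an)}. \tag{5}
$$

We denote its escaping bias by $\bar\rho_n$, so that $\rho_n\le\bar\rho_n$.

### 2.3 Asymptotic properties

We say that a statement holds for *generic* $\alpha$ if it holds for all $\alpha$ outside a countable set depending only on $f$ and $\gamma$. The first theorem shows that normal errors are exceptional.

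**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $f$ is normal, then $\bar\rho_n=O(n^{-1/2})$. If also $\gamma\ne0$, then $\liminf_n n^{1/2}\rho_n>0$.*

*(ii) If $M$ does not extend to an entire function without zeros, then for generic $\alpha$ there is no $c>0$ with $\rho_n=O(n^{-c})$.*

*(iii) Suppose that $f$ is not normal and $\int e^{c|u|^q}f(u)\,du<\infty$ for some $c>0$ and $q\in(1,2]$. Then for generic $\alpha$ there is $C<\infty$ such that, for all large $n$,*

$$
\rho_n\ge\exp\{-C(\log n)^{1/q}\}.
$$

To state the exact rate, put $k=M'/M$ and $f_\gamma(u)=e^{\gamma u}f(u)/M(\gamma)$. We use Conditions 1–3 of Section A.2. They require that $k$ be meromorphic, with

$$
d=\inf\{|\operatorname{Re}s-\gamma|:\ s\text{ is a pole of }k\}\in(0,\infty),
$$

that $k(s)/s$ tend to a constant $\sigma^2\ge0$ along vertical lines, and that $f_\gamma$ have bounded variation. In our examples, $\sigma^2$ is the variance of the normal component of the error. Define

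$$
v(\sigma)=\frac{\sigma\sqrt{\sigma^2+2}}{\operatorname{arsinh}(\sigma/\sqrt2)}\quad(\sigma>0),\qquad v(0)=2 .
$$

This function is continuous on $[0,\infty)$.

**Theorem 2.** *Under Assumptions 1 and 2 and Conditions 1–3, for generic $\alpha$,*

$$
\lim_{n\to\infty}\frac{\log\rho_n}{\sqrt{\log n}}=\lim_{n\to\infty}\frac{\log\bar\rho_n}{\sqrt{\log n}}=-d\sqrt{v(\sigma)}.
$$

*No value of $\alpha$ is excluded if $\gamma=0$ or if the infimum defining $d$ is attained at a real pole.*

The two constants play separate roles in the proof. The data determine the marginal odds for $|x|$ up to about $\sqrt{v(\sigma)\log n}$. When $\sigma=0$, this is the range of the sample, while a normal component allows extrapolation beyond it. The influence of the marginal odds at $x$ on the mean decays at the exponential rate $d$, far more slowly than the density of $X$.

The alternatives in the lower bounds of Theorems 1(iii) and 2 are mild. They satisfy $\|h\|_\infty+\|h'\|_\infty\to0$, so their propensity scores are eventually monotone when $\gamma\ne0$. The total variation distance between the resulting samples and null samples tends to zero, while the true means differ by the stated amounts. These two lower bounds therefore also apply to the worst-case error of any estimator of $E(Y)$.

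For infinitely divisible errors, the laws that permit a polynomial rate can be described completely.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $f$ is infinitely divisible with Lévy measure $\nu$, and $f_\gamma$ has bounded variation. For every $\alpha$, the following are equivalent:*

*(a) $\rho_n=O(n^{-c})$ for some $c>0$;*

*(b) $\bar\rho_n=O(n^{-c})$ for some $c>0$;*

*(c) $\int_{|u|>1}e^{cu^2}\nu(du)<\infty$ for some $c>0$.*

Finally, consider the discrepancy of Cheng et al. (2026). Because $R^2=R$, it can be written as

$$
\Delta=E\big[\{p_w(X)-p_{\theta^*}(X)\}\{1-2p_{\theta^*}(X)\}\big].
$$

The condition $\Delta\ne0$ in their consistency theorem can fail under a biased alternative, even for normal errors.

**Proposition 1.** *Under Assumptions 1 and 2, if $f$ is normal and $\gamma\ne0$, there is $w\in\mathcal W_\theta$ with $\Delta=0$ and $B(w)\neq0$.*

## 3. Examples

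**Example 1.** Table 1 lists three error laws with scale $b>0$. In each case $k$ has only real poles and stays bounded as $|\operatorname{Im}s|\to\infty$, and $f_\gamma$ is bounded and unimodal. Theorem 2 therefore applies with $\sigma=0$, for every $\alpha$ and every $\gamma\in\mathcal I$.

*Table 1. Error laws for which $\rho_n=\exp\{-(d+o(1))\sqrt{2\log n}\}$.*

| Error law | $M(s)$ | $d$ |
|---|---|---|
| Laplace | $(1-b^2s^2)^{-1}$ | $1/b-\lvert\gamma\rvert$ |
| Logistic | $\pi bs/\sin(\pi bs)$ | $1/b-\lvert\gamma\rvert$ |
| Centred gamma, shape $m\ge1$ | $e^{-mbs}(1-bs)^{-m}$ | $1/b-\gamma$ |

**Example 2.** Let $f$ be the mixture $(1-\epsilon)\mathcal N(-\epsilon b,\sigma^2)+\epsilon\,\mathcal N((1-\epsilon)b,\sigma^2)$, with $b,\sigma>0$ and $0<\epsilon<1$. Then

$$
M(s)=e^{\sigma^2s^2/2-\epsilon bs}(1-\epsilon+\epsilon e^{bs}),\qquad d=\Big|\frac1b\log\frac{1-\epsilon}{\epsilon}-\gamma\Big| .
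$$

If $d>0$, then $k(s)-\sigma^2s$ is bounded on $|\operatorname{Re}s-\gamma|\le d'$ for each $d'<d$, so Theorem 2 applies. For generic $\alpha$, any fixed amount of such contamination turns the root-$n$ rate into one slower than every power of $n$.

**Example 3.** Let the error be a normal variable plus an independent centred compound Poisson variable. By Theorem 3, bounded or normal jumps permit a polynomial rate. Thus the tail condition in Theorem 1(iii) cannot simply be dropped. If the jump density is proportional to $\exp(-|u|^{3/2})$, no polynomial rate is possible, although $M$ is entire and has no zeros. Thus the converse of Theorem 1(ii) is false.

## 4. Conclusion

The protection obtained by testing the marginal propensity score depends sharply on the respondents' error law. In the model studied here, normal errors allow the bias to be controlled at the parametric rate. For the errors in Examples 1 and 2, no test achieves any polynomial rate at a generic intercept, and the test (4) attains the optimal exponent.

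The results are asymptotic. When $d$ is large, the rate in Theorem 2 exceeds $n^{-1/2}$ only at very large sample sizes. Our upper bounds also use a known outcome model and a single instrument with a known law. Natural next steps are to relax these restrictions, and to classify the laws that have an entire zero-free $M$ but are not infinitely divisible.

# Appendix

## A. Preparation and regularity conditions

### A.1 Preparation

Positive constants $c$ and $C$ may change between occurrences. They may depend on $f,\Theta,\theta,a$ and fixed auxiliary parameters, but not on $n$ or $h$. We write $\|g\|_2^2=E\{g(X)^2\}$, $\|h\|_{C^1}=\|h\|_\infty+\|h'\|_\infty$ and $\hat g(z)=\int g(x)e^{izx}dx$. The argument $X$ is often omitted inside expectations.

Define

$$
Ah(x)=\int h(x+u)f_\gamma(u)\,du,\qquad A_1h(x)=\int u\,h(x+u)f_\gamma(u)\,du .
$$

For $w=w_\theta(1+h)\in\mathcal W_\theta$,

$$
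O_w=O_\theta(1+Ah),\qquad N_w=O_\theta\{k(\gamma)+A_1h\},\qquad p_\theta-p_w=p_w(1-p_\theta)Ah. \tag{6}
$$

In particular, $|N_w|\le CO_\theta$ and $p_w\le2p_\theta$. The laws of one observation under $w$ and $w_\theta$ differ only in the law of $R$ given $X$. Their $\chi^2$-divergence is therefore

$$
E\frac{(p_w-p_\theta)^2}{p_\theta(1-p_\theta)}\le4E\{p_\theta(1-p_\theta)(Ah)^2\}\le\|Ah\|_2^2 .
$$

It follows that any test of size at most $a$ has power at $w$ no greater than

$$
a+\{\exp(n\|Ah\|_2^2)-1\}^{1/2}. \tag{7}
$$

Next, put

$$
L(h)=E\{(1-p_\theta)A_1h\},\qquad G(z)=E\{(1-p_\theta)e^{izX}\},\qquad \Psi(z)=G(z)k(\gamma+iz).
$$

The function $G$ is entire. The function $\hat f_\gamma(t)=M(\gamma+it)/M(\gamma)$ is analytic near the real line, so its real zeros are isolated. For $h(y)=e^{ity}$ with $\hat f_\gamma(t)\ne0$,

$$
Ah(x)=\hat f_\gamma(t)e^{itx},\qquad L(h)=\hat f_\gamma(t)\Psi(t). \tag{8}
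$$

We use two bounds involving $\|\cdot\|_*$. The Cauchy–Schwarz inequality gives $\|g\|_*\le\sqrt2\|g\|_2$. For the second, let $g$ be bounded and let $\psi$ be locally Lipschitz with $|\psi(x)|+|\psi'(x)|\le Ce^{C|x|}$. Since $\psi(t)=\psi(0)+\int\psi'(x)I_x(t)\,dx$,

$$
|E(g\psi)|\le\|g\|_*\Big\{\psi(0)^2+2\int\psi'(x)^2e^{|x|}\Phi(-|x|)\,dx\Big\}^{1/2}. \tag{9}
$$

We also use the two-constants theorem (Ransford, 1995, Section 4.3). Let $W$ be holomorphic near the half-disc $\{|z|\le K,\ \operatorname{Im}z\ge0\}$. If $|W|\le m_1$ on the diameter and $|W|\le m_2$ on the arc, then

$$
|W(z)|\le m_1^{\omega_K(z)}m_2^{1-\omega_K(z)}, \tag{10}
$$

where $\omega_K(z)$ is the harmonic measure of the diameter. As $K\to\infty$, $\omega_K(z)=\omega_1(z/K)\to1$ uniformly on bounded sets. The same holds in the lower half-disc.

### A.2 Regularity conditions

**Condition 1.** The function $k=M'/M$ extends meromorphically to $\mathbb C$ and has at least one pole, and $d>0$.

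**Condition 2.** There is $\sigma\ge0$ such that, for every $d'<d$, $k(s)/s\to\sigma^2$ as $|\operatorname{Im}s|\to\infty$, uniformly in $|\operatorname{Re}s-\gamma|\le d'$.

**Condition 3.** The density $f_\gamma$ has bounded variation.

Condition 1 implies that $\hat f_\gamma$ has no real zero. Integrating $(\log\hat f_\gamma)'(t)=ik(\gamma+it)$ and using Condition 2 gives

$$
\log|\hat f_\gamma(t)|=-\sigma^2t^2/2+o(t^2),\qquad |\hat f_\gamma'(t)|\le C(1+|t|)|\hat f_\gamma(t)|. \tag{11}
$$

Condition 3 implies that $Ah$ is Lipschitz, uniformly over $\|h\|_\infty\le1/2$.

## B. Proofs of Theorem 1 and Proposition 1

### B.1 Three useful lemmas

**Lemma 1.** *There are $\epsilon_0>0$ and a compact set $\Theta'\subset\mathbb R\times\mathcal I$ with the following property. If $\theta'\in\Theta$ and $\|p_w-p_{\theta'}\|_*\le\epsilon\le\epsilon_0$, then $\theta^*$ exists and lies in $\Theta'$, and*

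$$
|\theta^*-\theta'|\le C\epsilon,\qquad\|p_w-p_{\theta^*}\|_*\le C\epsilon .
$$

*Proof.* Use the coordinates $(b,\gamma)$, where $b=\alpha+\log M(\gamma)$. The map $S(\theta)=E\{(1-p_\theta)(1,X)\}$ is then the gradient of $E\log(1+e^{b+\gamma X})$, whose Hessian is positive definite. Thus $S$ is a diffeomorphism of $\mathbb R\times\mathcal I$ onto an open set. Let $\Theta'$ be the preimage of a small closed neighbourhood of $S(\Theta)$.

By (9), $E\{(1-p_w)(1,X)\}$ is within $C\epsilon$ of $S(\theta')$. For small $\epsilon_0$, equation (3) therefore has a unique solution, which lies in $\Theta'$ and within $C\epsilon$ of $\theta'$. The last claim follows from $\|p_{\theta^*}-p_{\theta'}\|_2\le C|\theta^*-\theta'|$. ∎

Call $w\in\mathcal W_\theta$ *undetected* if the test (4) has power below $1-a$ at $w$. By (5) and Lemma 1, for large $n$ every undetected $w$ satisfies

$$
\theta^*\in\Theta',\qquad\|p_w-p_{\theta^*}\|_*\le Cn^{-1/2}. \tag{12}
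$$

The lower bounds for nonnormal errors rest on the modulus

$$
\Omega_n=\sup\{L(h):\ \|h\|_{C^1}\le1,\ \|Ah\|_2\le n^{-1/2}\},
$$

where $h$ ranges over real $C^1$ functions. Note that $0\le\Omega_n\le\int|u|f_\gamma(u)\,du$.

**Lemma 2.** *(i) For large $n$, $\rho_n\ge\Omega_n/(2\log n)-Cn^{-1/2}$.*

*(ii) There are entire functions $F_n$ such that, for all $z\in\mathbb C$ and all real $t$ with $\hat f_\gamma(t)\neq0$,*

$$
|F_n(z)|\le C\sqrt n\,e^{(\operatorname{Im}z)^2},\qquad|\hat f_\gamma(t)|\,|\Psi(t)-F_n(t)|\le2(1+|t|)\Omega_n . \tag{13}
$$

*Proof.* For (i), take a feasible function at which $L\ge\Omega_n/2$. Divide it by $\log n$, call the result $h$, and put $w=w_\theta(1+h)$. By (7), every test of size at most $a$ has power at most $a+o(1)<1-a$ at $w$. By (2) and (6),

$$
\mu(w)-\mu(w_\theta)=L(h)+E\{(p_w-p_\theta)N_w\}=L(h)+O(\|Ah\|_2).
$$

Lemma 1 gives $|\theta^*-\theta|\le Cn^{-1/2}$. Since $\mu(w_\theta)=k(\gamma)E(1-p_\theta)$ is smooth in $\theta$, we obtain $B(w)=L(h)+O(n^{-1/2})$.

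For (ii), give the pairs $(h,g)$ the norm $\max\{\|h\|_{C^1},\sqrt n\|g\|_2\}$. On the subspace of pairs $(h,Ah)$, the functional $L$ has norm $\Omega_n$. The Hahn–Banach and Riesz theorems give

$$
L(h)=\mathcal L_n(h)+E(\delta_nAh),\qquad|\mathcal L_n(h)|\le\Omega_n\|h\|_{C^1},\qquad\|\delta_n\|_2\le\sqrt n\,\Omega_n .
$$

Put $F_n(z)=E\{\delta_n(X)e^{izX}\}$. The first bound in (13) follows from the Cauchy–Schwarz inequality. The second follows from (8) on taking $h(y)=\cos ty$ and $h(y)=\sin ty$. ∎

**Lemma 3.** *For fixed $z\in\mathbb C$ and $\gamma$, we have $G(z)\ne0$ for all but countably many $\alpha$. There are no exceptions if $z$ is purely imaginary or $\gamma=0$.*

*Proof.* As a function of $\alpha$, $G(z)$ is holomorphic on $|\operatorname{Im}\alpha|<\pi/2$, because $|1-p_\theta|\le1$ there. It tends to $e^{-z^2/2}\ne0$ as $\alpha\to+\infty$, so its zeros are isolated. If $z$ is purely imaginary, the integrand is positive. If $\gamma=0$, then $G(z)$ is a positive multiple of $e^{-z^2/2}$. ∎

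### B.2 Proof of Theorem 1(i) and Proposition 1

Let $f$ be the $\mathcal N(0,\sigma^2)$ density. Differentiating under the integral gives Tweedie's identity $N_w=\sigma^2O_w'$. Integration by parts in (2) then yields $\mu(w)=-\sigma^2E(X\log p_w)$. Hence

$$
B(w)=-\sigma^2E\{X\log(p_w/p_{\theta^*})\}=-\sigma^2E\{(p_w-p_{\theta^*})\psi\}, \tag{14}
$$

where $\psi(x)=x\int_0^1\{tp_w(x)+(1-t)p_{\theta^*}(x)\}^{-1}dt$. For undetected $w$, we have $|\psi|+|\psi'|\le Ce^{C|x|}$. Thus (9) and (12) give $\bar\rho_n=O(n^{-1/2})$.

Now let $\gamma\ne0$. With $w=w_\theta(1+h)$, consider the continuously differentiable map

$$
\Gamma(h)=\Big(E\{(p_w-p_\theta)(1,X,p_\theta)\},\ E\{X\log(p_w/p_\theta)\}\Big)\in\mathbb R^4,\qquad\|h\|_\infty<1/2 .
$$

Its derivative at zero is $h\mapsto-E\{p_\theta(1-p_\theta)(Ah)(1,X,p_\theta,X/p_\theta)\}$. Suppose this derivative is not onto. Then some nontrivial linear combination $\psi_0$ of $1,x,p_\theta,x/p_\theta$ satisfies $E\{p_\theta(1-p_\theta)\psi_0Ah\}=0$ for all bounded $h$. By (8) and uniqueness of Fourier transforms, $\psi_0=0$. This is impossible, because the four functions have different orders of growth as $\gamma x\to\infty$.

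The inverse function theorem, applied on a suitable four-dimensional subspace, now gives $h_t$ for all small $|t|$ with $\|h_t\|_\infty\le C|t|$ and $\Gamma(h_t)=(0,0,0,t)$. For this alternative, $\theta^*=\theta$ and $\Delta=0$, while $B=-\sigma^2t$ by (14). A fixed $t\ne0$ proves Proposition 1. Taking $t=cn^{-1/2}$ with $c$ small and using (7) proves the lower bound in (i). ∎

### B.3 Proof of Theorem 1(ii)

Suppose that $\rho_n=O(n^{-c})$. By Lemma 2(i), $\Omega_n=O(n^{-b})$ for some $b>0$. As in Bernstein's inverse theorems of approximation theory, consider the differences $E_j=F_{2^{j+1}}-F_{2^j}$. By (13),

$$
|E_j(z)|\le C2^{j/2}e^{(\operatorname{Im}z)^2},\qquad|\hat f_\gamma(t)E_j(t)|\le C(1+|t|)2^{-bj}. \tag{15}
$$

Fix $r>0$ with $\hat f_\gamma(\pm r)\ne0$. Choose $K>r$ so large that $(1-\omega_K)/2-b\omega_K\le-b/2$ on $|z|\le r$. Let $Q$ be the monic polynomial whose zeros, with multiplicity, are those of $\hat f_\gamma$ in $[-K,K]$. Then $|QE_j|\le C2^{-bj}$ on $[-K,K]$ and $|QE_j|\le C2^{j/2}$ on $|z|=K$.

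Apply (10) in both half-discs. Since $Q$ has no zero on $|z|=r$, we get $|E_j|\le C2^{-bj/2}$ on that circle, and hence inside it. As $r$ can be arbitrarily large, $F_{2^j}$ converges locally uniformly. By (13), the limit is an entire extension of $\Psi$.

Consequently $k(\gamma+iz)=\Psi(z)/G(z)$ extends meromorphically to $\mathbb C$. If $k$ had no pole, then $M(\gamma)\exp\int_\gamma^sk$ would be an entire extension of $M$ without zeros. So $k$ has a pole, whose location depends only on $f$, and $G$ must vanish at the corresponding point. By Lemma 3, this happens for at most countably many $\alpha$. ∎

### B.4 Proof of Theorem 1(iii)

Young's inequality gives $|M(s)|\le C\exp(C|s|^{q/(q-1)})$, so $M$ is entire of finite order. If it had no zero, Hadamard's factorization theorem would give $M=e^P$ for a polynomial $P$. Marcinkiewicz's theorem says that such a $P$ has degree at most two (Lukacs, 1970, Chapter 7), and $f$ would be normal. Therefore $M$ has a zero $\gamma+\zeta$, of some multiplicity $m\ge1$.

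Let $g(y)=y^{m-1}e^{\zeta y}$. The operators $A$ and $A_1$ multiply $e^{sy}$ by $M(\gamma+s)/M(\gamma)$ and $M'(\gamma+s)/M(\gamma)$, respectively. Differentiating $m-1$ times in $s$ at $\zeta$ gives

$$
Ag=0,\qquad L(g)=G(-i\zeta)\,M^{(m)}(\gamma+\zeta)/M(\gamma).
$$

By Lemma 3, $L(g)\ne0$ for generic $\alpha$. The real function $h_0=\operatorname{Re}\{g/L(g)\}$ then has $Ah_0=0$ and $L(h_0)=1$.

Take a smooth $\chi$ with values in $[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $T\ge1$, put $h_T(y)=h_0(y)\chi(y/T)$, so that $\|h_T\|_{C^1}\le e^{C_1T}$.

Let $V=X+U$, where $U$ has density $f_\gamma$ and is independent of $X$. Since $1<q\le2$, we have $E\exp(c|V|^q)<\infty$ for some $c>0$. The Jensen and Cauchy–Schwarz inequalities give

$$
\|Ah_T\|_2+|L(h_T)-1|\le C\big[E\{h_0(V)^2\,1(|V|>T)\}\big]^{1/2}\le Ce^{-c_1T^q}.
$$

Choose $T=(c_1^{-1}\log n)^{1/q}$. For large $n$, the function $e^{-C_1T}h_T$ is feasible for $\Omega_n$, and so $\Omega_n\ge e^{-C_1T}/2$. Lemma 2(i) gives the result. ∎

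## C. Proof of Theorem 2

### C.1 A useful lemma

The constant $v$ enters the upper and lower bounds through the two parts of the next lemma.

**Lemma 4.** *Fix $\kappa,\tau>0$. Let $\Lambda>0$ and $\ell^2=\Lambda v(\tau)/(\kappa\tau^2)$. Suppose that $F$ is entire and satisfies*

$$
\log|F(z)|\le\kappa(\operatorname{Im}z)^2\quad(|z|\le\ell),\qquad\log|F(x)|\le-\Lambda+\kappa\tau^2x^2/2\quad(-\ell\le x\le\ell).
$$

*(i) For each $\eta\in(0,1)$ there is $c=c(\eta,\tau)>0$ such that $\log|F(x)|\le-c\Lambda$ for real $|x|\le(1-\eta)\ell$.*

*(ii) There are $c,C>0$, depending only on $\kappa$ and $\tau$, such that*

$$
\log|F(z)|\le-\Lambda+\sqrt{2\kappa\Lambda v(\tau)}\,|\operatorname{Im}z|+C|z|^2\qquad(|z|\le c\ell).
$$

*Proof.* Put $r_0=\operatorname{arsinh}(\tau/\sqrt2)$, so that $v(\tau)=\sinh(2r_0)/r_0$ and $\ell^2=\Lambda\coth(r_0)/(\kappa r_0)$. Let $\ell_0=\ell/\cosh r_0$, and use the elliptic coordinates

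$$
z=\ell_0\cosh(r+i\vartheta),\qquad0\le r\le r_0 .
$$

They cover an ellipse with major axis $[-\ell,\ell]$. In these coordinates, $\log|F|$ is subharmonic and periodic in $\vartheta$. Write $\beta=\kappa\ell_0^2\sinh^2r_0=\Lambda\tanh(r_0)/r_0$. The hypotheses bound $\log|F|$ by $-\Lambda+\beta\cos^2\vartheta$ at $r=0$ and by $\beta\sin^2\vartheta$ at $r=r_0$. The harmonic function with these boundary values is

$$
H(r,\vartheta)=\frac\Lambda{r_0}\Big\{r-r_0+\frac{\sinh r_0+\sinh(r_0-2r)\cos2\vartheta}{2\cosh r_0}\Big\},
$$

so the maximum principle gives $\log|F|\le H$.

For (i), note that $H(r_0,0)=0$ and

$$
\partial_rH(r,0)=\frac\Lambda{r_0}\Big\{1-\frac{\cosh(r_0-2r)}{\cosh r_0}\Big\}>0\qquad(0<r<r_0).
$$

Also, $H(r,\pi)=H(r,0)$ and $H(0,\vartheta)\le H(0,0)$. On the major axis, $H/\Lambda$ is therefore a continuous function of $x/\ell$ that is negative on $(-1,1)$ and depends only on $\tau$. This proves (i).

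For (ii), by symmetry take $\operatorname{Im}z\ge0$. Near the origin, $r+i\vartheta=i\pi/2+\operatorname{arsinh}(-iz/\ell_0)$. Thus

$$
r=\operatorname{Im}z/\ell_0+O(|z|^2/\ell^2),\qquad\vartheta=\pi/2+O(|z|/\ell).
$$

At $(0,\pi/2)$ we have $H=-\Lambda$, $\partial_\vartheta H=0$ and $\partial_rH=2\Lambda/r_0$. The second derivatives of $H$ are $O(\Lambda)=O(\ell^2)$. Taylor's formula now gives (ii), since $\{2\Lambda/(r_0\ell_0)\}^2=2\kappa\Lambda v(\tau)$. ∎

### C.2 Proof of Theorem 2

Step 1 proves the lower bound for $\rho_n$. Steps 2–4 prove the upper bound for $\bar\rho_n$, which holds for every $\alpha$.

**Step 1.** Bound the modulus from below.

Fix $\tau>\sigma$. By (11), (13) and Condition 2, $|F_n(t)|\le Ce^{\tau^2t^2/2}$ on the real line. Apply Lemma 4(ii) to $F_n/(C\sqrt n)$ with $\kappa=1$ and $\Lambda=\frac12\log n$. With $T=\sqrt{v(\tau)\log n}$, it gives

$$
|F_n(z)|\le C\exp(T|\operatorname{Im}z|+C|z|^2)\qquad(|z|\le c\sqrt{\log n}). \tag{16}
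$$

Let $\gamma+iz_0$ be a pole of $k$ with $G(z_0)\ne0$, so that $z_0$ is a pole of $\Psi$. We treat the case $\operatorname{Im}z_0>0$. In the other case, use the lower half-disc and replace $T$ by $-T$ in the definition of $W_n$ below.

Fix $K>|z_0|$. Let $Q$ be the monic polynomial whose zeros, with multiplicity, are the poles of $\Psi$ in the closed upper half-disc of radius $K$. The function

$$
W_n(z)=Q(z)\{\Psi(z)-F_n(z)\}e^{iTz}
$$

is holomorphic near this half-disc. By (16), $|W_n|\le C$ on the arc. By (13), $|W_n|\le C\Omega_n$ on the diameter.

At $z_0$, the product $QF_n$ vanishes, whereas $Q\Psi$ has a nonzero value that does not depend on $n$. Hence (10) gives

$$
c\,e^{-T\operatorname{Im}z_0}\le C\,\Omega_n^{\omega_K(z_0)} .
$$

Take logarithms, and let $n\to\infty$, $K\to\infty$ and $\tau\downarrow\sigma$ in that order. Together with Lemma 2(i), this yields

$$
\liminf_{n\to\infty}\frac{\log\rho_n}{\sqrt{\log n}}\ge-|\operatorname{Im}z_0|\sqrt{v(\sigma)} .
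$$

There are countably many poles. By Lemma 3, for generic $\alpha$ every pole may be used, and the infimum of $|\operatorname{Im}z_0|$ is $d$. Lemma 3 also gives the last sentence of the theorem.

**Step 2.** Bound the error in the marginal odds over the range of the sample.

This step uses only Condition 3. Let $w=w_\theta(1+h)$ be undetected, and put

$$
h^*=\frac{w-w_{\theta^*}}{w_\theta},\qquad D(x)=Ah^*(x)=\frac{O_w(x)-O_{\theta^*}(x)}{O_\theta(x)}=1+Ah(x)-e^{\lambda_0+\lambda_1x}.
$$

Here $\lambda_1=\gamma^*-\gamma$, and both $\lambda_0$ and $\lambda_1$ are bounded by (12). We can write $D=(p_{\theta^*}-p_w)V$ with $V=1/(p_wp_{\theta^*}O_\theta)$. Since $Ah$ is Lipschitz, $|V|+|V'|+|D'|\le Ce^{C|x|}$ almost everywhere.

Fix $\eta\in(0,1/6)$. Let $\chi_n$ be the triangular density on $[-n^{-\eta},n^{-\eta}]$, and let $\bar D=\chi_n*D$. Then

$$
\bar D(x)=E\{(p_{\theta^*}-p_w)\psi\},\qquad\psi(t)=\chi_n(x-t)V(t)/\phi(t).
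$$

This $\psi$ vanishes outside $[x-1,x+1]$ and satisfies $|\psi|+|\psi'|\le Cn^{2\eta}e^{x^2/2+C|x|}$. Thus (9) and (12) give $|\bar D(x)|\le Cn^{-1/2+2\eta}e^{x^2/4+C|x|}$. For any fixed $C_0$ and large $n$, it follows that

$$
|\bar D(x)|\le n^{-1/2+3\eta}e^{x^2/4},\qquad|D(x)-\bar D(x)|\le n^{-\eta/2}\qquad(|x|\le C_0\sqrt{\log n}). \tag{17}
$$

For each $v'\in(0,2)$, a small enough $\eta$ now gives

$$
\sup_{|x|\le\sqrt{v'\log n}}|D(x)|\le Cn^{-c}. \tag{18}
$$

Take $v'=1$. Since $1/2\le1+Ah\le3/2$, we have $1/4\le e^{\lambda_0+\lambda_1x}\le2$ for $|x|\le\sqrt{\log n}$ and large $n$. Therefore

$$
|\lambda_1|\le C/\sqrt{\log n},\qquad|D(x)|+|h^*(x)|\le Ce^{|\lambda_1x|}\quad(x\in\mathbb R). \tag{19}
$$

**Step 3.** Extend (18) to every $v'<v(\sigma)$.

There is nothing to prove if $\sigma=0$. Otherwise fix $\tau\in(0,\sigma)$. By (11) and Fourier inversion, $f_\gamma$ extends to an entire function. The Cauchy–Schwarz inequality, Plancherel's theorem and (11) give

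$$
\int|f_\gamma(x+iy)|\,dx\le C\big\|e^{ty}\hat f_\gamma(t)\big\|_{L^2(dt)}+C\big\|\partial_t\{e^{ty}\hat f_\gamma(t)\}\big\|_{L^2(dt)}\le Ce^{y^2/(2\tau^2)} .
$$

Thus $Ah(z)=\int h(u)f_\gamma(u-z)\,du$ obeys the same bound. It is entire, being a locally bounded limit of the integrals over finite intervals. By (19), $e^{\lambda_0+\lambda_1z}$ is bounded for $|z|\le C_0\sqrt{\log n}+1$. Hence $\bar D$ is entire and

$$
|\bar D(z)|\le Ce^{(\operatorname{Im}z)^2/(2\tau^2)}\qquad(|z|\le C_0\sqrt{\log n}).
$$

In view of (17), Lemma 4(i) applies to $\bar D/C$ with

$$
\kappa=1/(2\tau^2),\qquad\Lambda=(1/2-3\eta)\log n,\qquad\ell^2=(1-6\eta)v(\tau)\log n .
$$

It gives $|\bar D(x)|\le Cn^{-c}$ for $|x|\le(1-\eta)\ell$. Take $\eta$ small and $\tau$ close to $\sigma$. The second bound in (17) then proves (18) for every $v'<v(\sigma)$.

**Step 4.** Pass from the marginal odds to the bias.

Put $g=\phi\,p_{\theta^*}O_\theta$. By (2),

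$$
B(w)=\int g\,A_1h^*\,dx+E\{(p_w-p_{\theta^*})N_w\}. \tag{20}
$$

The function $g$ and its first three derivatives are bounded by $Ce^{-x^2/4}$, uniformly in $\theta^*\in\Theta'$. Integration by parts gives

$$
|\hat g(z)|\le C(1+|z|)^{-3}e^{C(\operatorname{Im}z)^2}. \tag{21}
$$

Define

$$
g_1(x)=\frac1{2\pi}\int\hat g(t)\,k(\gamma+it)\,e^{-itx}\,dt . \tag{22}
$$

Fix $d'\in(0,d)$. By (21) and Conditions 1 and 2, the contour may be shifted to $\operatorname{Im}t=\pm d'$. This shows that $|g_1(x)|\le Ce^{-d'|x|}$.

The convolutions $g_1*f_\gamma$ and $g*\{uf_\gamma(u)\}$ have the same Fourier transform, so they are equal. Integrating both against $h^*$ gives $\int g\,A_1h^*=\int g_1D$. Fubini's theorem applies for large $n$ because of (19).

For the second term in (20), use $|p_w-p_{\theta^*}|\le O_\theta|D|$ and $|N_w|\le CO_\theta$. We obtain

$$
|B(w)|\le\int|D(x)|\,\{|g_1(x)|+Ce^{-x^2/4}\}\,dx . \tag{23}
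$$

Split this integral at $|x|=\sqrt{v'\log n}$. By (18) and (19), uniformly over undetected $w$,

$$
|B(w)|\le Cn^{-c}+C\exp(-d'\sqrt{v'\log n}).
$$

Letting $d'\uparrow d$ and $v'\uparrow v(\sigma)$ gives $\limsup_n\log\bar\rho_n/\sqrt{\log n}\le-d\sqrt{v(\sigma)}$. Since $\rho_n\le\bar\rho_n$, the theorem follows. ∎

## D. Proof of Theorem 3

For an infinitely divisible law and real $s$, $M(s)$ is finite exactly when $\int_{|u|>1}e^{su}\nu(du)$ is finite. The Lévy–Khintchine formula holds on the corresponding complex strip (Sato, 1999, Theorem 25.17). Since $f$ has mean zero, there is $\sigma\ge0$ with

$$
k(s)=\sigma^2s+\int u(e^{su}-1)\,\nu(du)\qquad(\operatorname{Re}s\in\mathcal I). \tag{24}
$$

In particular, $|k(\gamma+it)|\le C(1+|t|)$, and so $|\hat f_\gamma(t)|\ge e^{-C(1+t^2)}$. Statement (b) implies (a) because $\rho_n\le\bar\rho_n$.

**Step 1.** Show that (c) implies (b).

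Under (c), $\mathcal I=\mathbb R$ and (24) gives $|k(s)|\le C(1+|s|)e^{C(\operatorname{Re}s)^2}$. Shift the contour in (22) to $\operatorname{Im}t=-y$. By (21), $|g_1(x)|\le Ce^{Cy^2-xy}$ for every real $y$, and hence $|g_1(x)|\le Ce^{-cx^2}$.

Step 2 of Section C.2 applies, and (23) follows as before. Splitting the integral in (23) at $|x|=\sqrt{\log n}$ and using (18) and (19) gives $\bar\rho_n=O(n^{-c})$.

**Step 2.** Show that (a) implies (c).

Section B.3 shows, for any $\alpha$, that (a) implies (15) and that $\Psi$ extends to the entire function $F_2+\sum_{j\ge1}E_j$. The lower bound on $|\hat f_\gamma|$ gives $|E_j(t)|\le C2^{-bj}e^{\tau^2t^2/2}$ for some $\tau>0$.

Apply Lemma 4(ii) to $E_j/(C2^{j/2})$ with $\kappa=1$ and $\Lambda=(b+1/2)j\log2$. For $|z|\le c\sqrt j$, it gives

$$
|E_j(z)|\le C2^{-bj}\exp(C\sqrt j\,|z|+C|z|^2)\le C2^{-bj/2}e^{C'|z|^2}.
$$

For $|z|>c\sqrt j$, the final bound follows from the first inequality in (15) after enlarging $C'$. Summing over $j$ gives $|\Psi(z)|\le Ce^{C|z|^2}$.

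For real $y$, $G(-iy)=E\{(1-p_\theta)e^{yX}\}$ is bounded below by a positive constant. Hence $k(\gamma+y)=\Psi(-iy)/G(-iy)$ continues holomorphically along the whole real axis, and so does $M$. The Laplace transform of a positive measure is singular at each finite endpoint of its interval of convergence (Widder, 1941, Chapter II, Theorem 5b). Therefore $\mathcal I=\mathbb R$, and $|k(s)|\le Ce^{Cs^2}$ for all real $s$.

For real $s$, both $\sigma^2s$ and the integrand in (24) have the sign of $s$. Thus

$$
\int_{|u|>1}e^{su}\,\nu(du)\le|k(s)|+\nu(|u|>1)\le Ce^{Cs^2}.
$$

Markov's inequality with $s=\pm x/(2C)$ gives $\nu(|u|>x)\le2Ce^{-x^2/(4C)}$ for $x\ge1$, which implies (c). ∎
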